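\documentclass[journal,11pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Scb}{\bm{\mathcal{S}}}
\newcommand{\Tcb}{\bm{\mathcal{T}}}
\newcommand{\Sbar}{\overline{\mathcal{S}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rz}{R_{Z_\Sigma}}
\newcommand{\rzs}{R^*_{Z_\Sigma}}

\begin{document}
\title{A Short Proof of the Optimal Rates for Hierarchical Secure Aggregation with Heterogeneous Security Constraints}
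\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical secure aggregation (HSA) delivers the sum of the users' inputs to a server through a layer of relays. In its heterogeneous form, prescribed groups of inputs must stay hidden from the server and from each relay, any of which may collude with prescribed groups of users. Li, Zhang, Lv, Fan, Chen, and Caire analyzed this problem regime by regime, with five key constructions, and left a gap in one regime.

In this paper, we show that one linear program gives the optimal source key rate in every feasible instance. The converse is Shannon's one-time pad argument followed by the chain rule. Achievability needs a single linear scheme. Neither part distinguishes between regimes.

The infeasibility criterion, the communication rates, all converse bounds, and the second and third theorems of Li et al.\ follow by evaluating the program, and their gap is closed. Of the three feasible cases in their first theorem, we prove one as stated. The formulas for the other two are false in general, as we show with six-user examples, and the program supplies the correct values.
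\end{abstract}

\section{Introduction}

In federated learning, a server trains a model from updates that users compute on private data~\cite{mcmahan}. Only the sum of the updates is needed, and secure aggregation protocols reveal this sum while hiding its terms, typically through masks that cancel on addition~\cite{bonawitz}.

\emph{Information-theoretic secure aggregation} asks how much communication and key randomness perfect security requires. Zhao and Sun~\cite{zhaosun} answered this question for the star network. Li, Zhao, and Sun~\cite{weak} allowed arbitrary families of protected and colluding sets, and found a key rate that is an integer plus, in one regime, the value of a linear program (LP). Zhang et al.~\cite{hsa} determined the rate region of \emph{hierarchical secure aggregation} (HSA) when all inputs are protected against a bounded number of colluders.

Li, Zhang, Lv, Fan, Chen, and Caire~\cite{src} combined the last two models. Their main result consists of three theorems. The first two state the optimal source key rate in several regimes, and the third bounds it in the remaining one. The proof uses seven lemmas and five key constructions, each with its own rank analysis. Related results have since appeared for decentralized~\cite{dec} and multi-server~\cite{multi} networks, the latter again with a gap. We know of no shorter proof for the model of~\cite{src}, and of no exact solution.

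We observe that the division into regimes is unnecessary. A relay and the server impose the same kind of requirement. Some $r$ messages must be masked independently of the colluders' keys, and the users involved in neither the messages nor the collusion must hold enough key to cancel the masks. These two requirements are linear in the key sizes, and they turn out to be both necessary and sufficient.

\subsection{Summary of Contributions}
\begin{itemize}
\item We characterize the optimal rate region of every instance by one LP (Theorem~\ref{thm:main}). The proof has one lemma and one construction. It is contained in Sections~\ref{sec:inf}--\ref{sec:ach} and~\ref{sec:sec}, and assumes no result on secure aggregation.
\item We deduce all assertions of \cite[Theorems 1--3]{src} except achievability of the key rates stated for Condition~1, Cases 2) and 4) (Theorem~\ref{thm:cases}).
\item We show that those two assertions are false (Theorem~\ref{thm:counter}). Thus \cite[Theorem 1]{src} cannot be proved exactly as stated, and Theorem~\ref{thm:main} serves as its correction.
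\end{itemize}

Several ingredients are due to others. The inequalities of Lemma~\ref{lem:pad} appear in \cite[Lemmas 2 and 3]{src}, following~\cite{weak}. We derive them together from Shannon's argument~\cite{shannon}. The use of chain-rule increments as LP variables, and of LP solutions as fractional key sizes, comes from~\cite{weak}. The additive messages are those of~\cite{hsa,src}, and \cite{src} already uses inputs outside a protected set as masks. Choosing one linear code at random to meet many rank conditions is standard in network coding~\cite{ho}. Our additions are the single LP and a construction that imposes the zero-sum condition \emph{before} reducing the key dimension, which removes the separate rank analyses.

\textit{Notation.} We write $[n]=\{1,\dots,n\}$. For any vector $v$ indexed by users, $v_{\Ac}=(v_k)_{k\in\Ac}$ is a subvector and $v(\Ac)=\sum_{k\in\Ac}v_k$ is a sum. Entropies are in $q$-ary units.

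\section{Problem Statement}

\subsection{Network Model}
The model is that of~\cite{src}. The user set $\Kc=[K]$ is partitioned into $U\ge2$ nonempty clusters $\Kc_1,\dots,\Kc_U$, one for each relay. User $k$ has an input $W_k$ and a key $Z_k$. The inputs are independent, uniform on $\F_q^L$, and jointly independent of the keys. The keys are functions of a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols.

User $k$ sends its relay a function $X_k$ of $(W_k,Z_k)$, of length $L_X$. Relay $u$ sends the server a function $Y_u$ of $X_{\Kc_u}$, of length $L_Y$. We require
\begin{equation}\label{eq:rec}
\mathrm{[Recovery]}\quad H\big(W(\Kc)\mid Y_{1:U}\big)=0.
\end{equation}

\subsection{Security Model}
Let $\Scb$ be the family of protected input sets and $\Tcb$ the family of colluding user sets. Both are closed under taking subsets. As in~\cite{src}, colluding sets are proper subsets of $\Kc$, and the set $\Pc=\bigcup_{\Sc\in\Scb}\Sc$ of protected users is nonempty. For all $\Sc\in\Scb$, $\Tc\in\Tcb$, and $u\in[U]$, we require
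\begin{align}
\mathrm{[Server\ Security]}\quad & I\big(Y_{1:U};W_{\Sc}\mid W(\Kc),W_{\Tc},Z_{\Tc}\big)=0,\label{eq:ss}\\
\mathrm{[Relay\ Security]}\quad & I\big(X_{\Kc_u};W_{\Sc}\mid W_{\Tc},Z_{\Tc}\big)=0.\label{eq:rs}
\end{align}

\textbf{Performance Metrics.} A tuple $(R_X,R_Y,\rz)$ is achievable if, for some $L$, a scheme satisfying \eqref{eq:rec}--\eqref{eq:rs} has $L_X\le R_XL$, $L_Y\le R_YL$, and $L_{Z_\Sigma}\le\rz L$. The closure of the set of achievable tuples is $\Rc^*$. Our results hold for every fixed prime power $q$.

\subsection{Auxiliary Definitions}
Theorem~\ref{thm:main} needs only the following definition.

\begin{definition}[Test]\label{def:test}
Consider pairwise disjoint sets $(\Tc;\Bc_1,\dots,\Bc_r)$, $r\ge0$, where $\Tc\in\Tcb$, the \emph{blocks} $\Bc_i$ are nonempty, and $\Bc=\bigcup_i\Bc_i\in\Scb$. Put $\Cc=\Kc\setminus(\Tc\cup\Bc)$. This tuple is
\begin{itemize}
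\item a \emph{relay test} if the blocks are single users of one cluster; the message of $\Bc_i=\{k\}$ is $M_i=X_k$;
\item a \emph{server test} if $\Cc\ne\emptyset$ and each block has the form $\Bc_i=\Kc_u\setminus\Tc$; its message is $M_i=Y_u$.
\end{itemize}
\end{definition}
In either kind of test, $M_i$ depends only on the inputs and keys of $\Bc_i\cup\Tc$. The symbols $r,\Tc,\Bc,\Cc$ always refer to the test under consideration.

\begin{example}\label{ex:1}
The clusters are $\{1,2\},\{3,4\},\{5,6\}$. The protected sets are the subsets of $\{1,2,3\}$, and the maximal colluding sets are $\{4\}$ and $\{5,6\}$. Then $(\{4\};\{1,2\},\{3\})$ is a server test with $\Cc=\{5,6\}$, and $(\{5,6\};\{1\},\{2\})$ is a relay test with $\Cc=\{3,4\}$.
\end{example}

The remaining definitions serve to state the results of~\cite{src}.

\begin{definition}[Parameters of~\cite{src}]\label{def:par}
A \emph{pair} consists of disjoint sets $\Sc\in\Scb$ and $\Tc\in\Tcb$. Let $\Uc$ be the set of relays whose clusters meet $\Sc$ and lie in $\Sc\cup\Tc$. The \emph{relay sets} of the pair are $(\Sc\cap\Kc_u)\cup\Tc$, $u\in[U]$. Its \emph{server set} is $\Tc\cup\bigcup_{u\in\Uc}\Kc_u$. The pair is \emph{covering} if its server set is $\Kc$. Ranging over all pairs:
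\begin{itemize}
\item $\Sbar$ consists of $\Pc$ and all $k$ for which $\Kc\setminus\{k\}$ is a relay or server set;
\item $a^*$ and $e^*$ are the largest numbers of users of $\Sbar$ in a relay set and in a server set, respectively;
\item $d^*$ is the largest value of $|\Uc|+|\Tc\cap\Sbar|$;
\item $\Qc$ is the union of the relay and server sets that contain $\Sbar$.
\end{itemize}
\end{definition}

\begin{remark}
Disjointness is assumed in \cite[Lemmas 2--4]{src}, although it is not written in the definition of $d^*$ there. Without it, a colluder can be counted twice. Three singleton clusters with $\Scb=\Tcb=\{\emptyset,\{1\}\}$ would have $d^*=2$, while the keys $(N,-N,0)$ achieve rate $1$. No other parameter depends on this convention, since replacing $\Sc$ by $\Sc\setminus\Tc$ preserves the relay and server sets.
\end{remark}

A pair and a relay $u$ give a relay test with $\Bc=\Sc\cap\Kc_u$. A noncovering pair gives a server test with blocks $\Kc_u\setminus\Tc$, $u\in\Uc$. Every test arises in this way (take $\Sc=\Bc$), and $\Tc\cup\Bc$ is the corresponding relay or server set. Call a test \emph{critical} if $\Sbar\subseteq\Tc\cup\Bc$. In these terms, the two LPs of~\cite{src}, over nonnegative vectors $b$ indexed by $\Kc\setminus\Sbar$, are
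\begin{align}
b^*&=\min_b\ \max_{\text{critical relay tests}} b(\Tc\setminus\Sbar)
&&\text{s.t. } b(\Cc)\ge1\text{ for all critical relay tests},\label{eq:b}\\
l^*&=\min_b\ b(\Kc\setminus\Sbar)
&&\text{s.t. } b(\Cc)\ge1\text{ for all critical tests}.\label{eq:l}
\end{align}

\section{Main Results}

\begin{theorem}\label{thm:main}
If some test has $\Cc=\emptyset$, the HSA problem is infeasible. Otherwise,
\begin{equation}\label{eq:region}
\Rc^*=\{(R_X,R_Y,\rz)\mid R_X\ge1,\ R_Y\ge1,\ \rz\ge\rzs\},
\end{equation}
where $\rzs$ is the value of the LP
\begin{equation}\label{eq:lp}
\begin{aligned}
\min_{x\in[0,1]^K}\quad&\max_{\mathrm{tests}}\ \big(r+x(\Tc)\big)\\
\mathrm{s.t.}\quad&x(\Cc)\ge1\ \text{ for every test},\qquad x_k=1\ \text{ for every }k\in\Pc.
\end{aligned}
\end{equation}
\end{theorem}

We call $r+x(\Tc)$ the \emph{cost} of a test. In our scheme, $x_k$ is the key size of User $k$. The source key must pay for the colluders' keys and for $r$ further masks.

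The regimes of~\cite{src} are as follows. All but the first two assume that $a^*<K$ and that no pair is covering.

\textbf{Condition 1:} Case 1) $a^*=K$; Case 2) $a^*<K$ and some pair is covering; Case 3) $\max\{a^*,e^*\}<|\Sbar|$; Case 4) $\max\{a^*,e^*\}=|\Sbar|$ and $\Qc\ne\Kc$.

\textbf{Condition 2:} $e^*<a^*=|\Sbar|$ and $\Qc=\Kc$.

\textbf{Condition 3:} $a^*\le e^*=|\Sbar|$ and $\Qc=\Kc$.

\begin{theorem}\label{thm:cases}
The problem is infeasible exactly under Condition~1, Case 1). In all other regimes \eqref{eq:region} holds, and, with $\mu=\max\{a^*,d^*\}$:
\begin{enumerate}
\item[(a)] Under Condition 1, Case 2), $\rzs\ge\max\{a^*,d^*-1\}$. Equality holds if no test is critical and only covering pairs attain $d^*$.
\item[(b)] Under Condition 1, Case 3), $\rzs=\mu$.
\item[(c)] Under Condition 1, Case 4), $\mu\le\rzs\le\min\{\mu+1,|\Sbar|\}$. In particular, $\rzs=\mu$ if $\mu=|\Sbar|$.
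\item[(d)] Under Condition 2, $\rzs=\mu+b^*$.
\item[(e)] Under Condition 3, $\mu\le\rzs\le\mu+l^*$.
\end{enumerate}
\end{theorem}

Parts (d) and (e) are \cite[Theorems 2 and 3]{src}. The infeasibility statement and part (b) belong to \cite[Theorem 1]{src}, which also asserts that the lower bounds in (a) and (c) are always attained.

\begin{theorem}\label{thm:counter}
There is an instance of Condition~1, Case 4) with $a^*=d^*=2$ and $\rzs=3$. There is an instance of Condition~1, Case 2) with $a^*=d^*=3$ and $\rzs=7/2$.
\end{theorem}

\begin{remark}
Tightness of the lower bound in (e) was left open in~\cite{src}. It fails in \cite[Example 3]{src}, where the bounds are $3$ and $9/2$. Any two of the three users of the third cluster form the set $\Cc$ of a server test, so $x(\Kc_3)\ge3/2$. There is also a relay test with $r=3$ and $\Tc=\Kc_3$. Hence $\rzs=9/2$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}
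We first show the idea on Example~\ref{ex:1}. The general proof does not depend on this illustration.

\subsection{Converse and Achievable Scheme of Example~\ref{ex:1}}\label{sec:ex}
The messages $Y_1,Y_2$ and the data of User 4 must reveal nothing about $W_1+W_2+W_3$. With $Z_5,Z_6$ as well, one could simulate the third cluster and decode this sum. Thus $H(Z_5,Z_6)\ge L$. Relay 1 may learn these two keys and must still learn nothing about $W_1,W_2$, so $H(Z_1,Z_2\mid Z_5,Z_6)\ge2L$. Both inequalities are instances of Lemma~\ref{lem:pad} below, and together they give $\rz\ge3$.

For achievability, take $L=1$ and $Z_{\Kc}=(N_1,N_2,N_3,0,-N_1-N_2-N_3,0)$ with independent uniform $N_j$. Any three of the four nonzero keys are independent, and every test leaves one of the four in $\Cc$. Hence the block sums $Z(\Bc_i)$ are jointly uniform given $Z_{\Tc}$. We will see that this property makes the additive scheme \eqref{eq:msg} secure.

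\subsection{Infeasibility Proof}\label{sec:inf}
Both infeasibility and the converse rest on the following lemma.

\begin{lemma}\label{lem:pad}
In any scheme, every test with $r\ge1$ satisfies
\begin{equation}\label{eq:pad}
H(Z_{\Cc}\mid Z_{\Tc})\ge L,\qquad H(Z_{\Bc}\mid Z_{\Tc})\ge rL.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The inputs $W_{\Bc}$ are independent of $(W_{\Tc},Z_{\Tc})$. For a server test they are independent of $(W(\Kc),W_{\Tc},Z_{\Tc})$, because $\Cc\neq\emptyset$. So \eqref{eq:rs} or \eqref{eq:ss}, with $\Sc=\Bc$, shows that $W_{\Bc}$ is independent of $(M_{1:r},W_{\Tc},Z_{\Tc})$. None of these variables involves $W_{\Cc}$. Therefore $W_{\Bc}$ is independent of
\[
E=(M_{1:r},W_{\Tc\cup\Cc},Z_{\Tc}).
\]
If a function $F$ of $W_{\Bc}$ can be computed from $(E,Z_{\Ac})$, it follows that
\begin{equation}\label{eq:shannon}
H(F)=H(F\mid E)\le H(Z_{\Ac}\mid E)\le H(Z_{\Ac}\mid Z_{\Tc}).
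\end{equation}

First take $\Ac=\Cc$. We know $M_{1:r}$ and all inputs and keys outside $\Bc$, so we can compute $Y_{1:U}$. By \eqref{eq:rec} we obtain $F=W(\Bc)$, which has entropy $L$.

Next take $\Ac=\Bc$ and fix $i$. Complete $Z_{\Tc\cup\Bc}$ to any key vector of positive probability, and replace the inputs outside $\Bc_i\cup\Tc$ by zero. Since inputs and keys are independent, this is a run of the scheme with positive probability, and it has the same $M_i$. In this run we know $M_i$ and all inputs and keys outside $\Bc_i$. We can therefore compute its relay messages and decode $W(\Bc_i)$. Doing so for each $i$ gives $F=(W(\Bc_1),\dots,W(\Bc_r))$, which has entropy $rL$.
\end{IEEEproof}

If a test has $\Cc=\emptyset$, then $r\ge1$ because $\Tc\ne\Kc$, and \eqref{eq:pad} reads $0\ge L$. Hence no scheme exists.

\subsection{General Converse Proof}\label{sec:conv}
Fix the keys and all inputs except $W_k$, where $k\in\Kc_u$. By \eqref{eq:rec}, the composite map $W_k\mapsto X_k\mapsto Y_u$ is injective. Thus $R_X\ge1$ and $R_Y\ge1$.

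We now extract a feasible point of \eqref{eq:lp} from the scheme. Let $\Nc=\Kc\setminus\Pc$. Put $x_k=1$ for $k\in\Pc$, and
\[
h_k=H(Z_k\mid Z_{\Nc\cap[k-1]})/L,\qquad x_k=\min\{1,h_k\},\qquad k\in\Nc.
\]
Since conditioning does not increase entropy, the chain rule gives
\begin{equation}\label{eq:chain}
H(Z_{\Ac}\mid Z_{\Nc\setminus\Ac})\le h(\Ac)L\le H(Z_{\Ac}),\qquad \Ac\subseteq\Nc.
\end{equation}

\textbf{Constraints.} If $\Cc$ meets $\Pc$, then $x(\Cc)\ge1$. Suppose instead that $\Cc\subseteq\Nc$. We may assume $r\ge1$: otherwise $\Pc\subseteq\Tc$, and moving one protected user from $\Tc$ into a block gives a relay test with the same $\Cc$. As $\Nc\setminus\Cc\subseteq\Tc$, \eqref{eq:chain} and \eqref{eq:pad} yield $h(\Cc)L\ge H(Z_{\Cc}\mid Z_{\Tc})\ge L$. Truncating each $h_k$ at $1$ keeps the sum at least $1$, so $x(\Cc)\ge1$.

\textbf{Objective.} Consider any test. For each $k\in\Tc\cap\Pc$, Lemma~\ref{lem:pad} applied to the relay test $(\Tc\setminus\{k\};\{k\})$ gives $H(Z_k\mid Z_{\Tc\setminus\{k\}})\ge L$. By the chain rule, \eqref{eq:chain}, and \eqref{eq:pad},
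\begin{align*}
L_{Z_\Sigma}\ge H(Z_{\Tc\cup\Bc})
&\ge H(Z_{\Tc\cap\Nc})+\sum_{k\in\Tc\cap\Pc}H(Z_k\mid Z_{\Tc\setminus\{k\}})+H(Z_{\Bc}\mid Z_{\Tc})\\
&\ge\big(x(\Tc\cap\Nc)+|\Tc\cap\Pc|+r\big)L=\big(r+x(\Tc)\big)L.
\end{align*}
Hence $\rz$ is at least the value of \eqref{eq:lp}.

\subsection{General Achievable Scheme}\label{sec:ach}
Suppose that every test has $\Cc\ne\emptyset$. The all-ones vector is then feasible, so \eqref{eq:lp} has a rational optimal point $x$, of value $\rho$ say. Choose a positive integer $D$ such that all $Dx_k$ and $n=D\rho$ are integers. Let $J$ be the number of tests, and let $\F=\F_{q^t}$ with $|\F|>\max\{KD,J\}$. Set $L=tD$ and regard each input as a vector in $\F^D$.

\textbf{Zero-sum keys.} Take the vectors $(1,\alpha,\dots,\alpha^{D-1})$ for $KD$ distinct $\alpha\in\F$. Any $D$ of them form a basis of $\F^D$. Give $Dx_k$ of them to User $k$, using no vector twice, and let $G_k$ be their span. Then $\dim G_k=Dx_k$. By the constraints of \eqref{eq:lp}, $G_k=\F^D$ for $k\in\Pc$, and $\sum_{k\in\Cc}G_k=\F^D$ for every test. Define
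\[
G=\Big\{z\in\prod_{k\in\Kc}G_k:\ z(\Kc)=0\Big\}.
\]
For each test, the linear map
\begin{equation}\label{eq:phi}
\phi:G\to\prod_{k\in\Tc}G_k\times(\F^D)^r,\qquad \phi(z)=\big(z_{\Tc},z(\Bc_1),\dots,z(\Bc_r)\big),
\end{equation}
is onto. Indeed, we may choose $z_{\Tc\cup\Bc}$ freely and cancel its sum with $z_{\Cc}$. The target space has dimension $m=D(x(\Tc)+r)\le n$.

\textbf{Reducing the source key.} Draw $g_1,\dots,g_n$ independently and uniformly from $G$. Their images under $\phi$ are independent and uniform, so they all lie in a given hyperplane with probability $|\F|^{-n}$. The target has $(|\F|^m-1)/(|\F|-1)$ hyperplanes. The images therefore fail to span it with probability less than $1/(|\F|-1)\le1/J$. By the union bound, we can fix $g_1,\dots,g_n$ whose images span the target for every test.

Let $Z_\Sigma=(N_1,\dots,N_n)$ be uniform on $\F^n$, put $Z_{\Kc}=\sum_jN_jg_j$, and send
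\begin{equation}\label{eq:msg}
X_k=W_k+Z_k,\qquad Y_u=X(\Kc_u).
\end{equation}
The rates are $(1,1,\rho)$. The keys sum to zero, so $\sum_uY_u=W(\Kc)$ and \eqref{eq:rec} holds.

For every test, $\phi(Z_{\Kc})$ is uniform on the target of \eqref{eq:phi}. Thus the block sums $Z(\Bc_i)$ are jointly uniform given $(W_{\Kc},Z_{\Tc})$. Since $M_i-Z(\Bc_i)$ is a function of $(W_{\Kc},Z_{\Tc})$,
\begin{equation}\label{eq:mask}
M_{1:r}\text{ is uniform and independent of }(W_{\Kc},Z_{\Tc}).
\end{equation}
Section~\ref{sec:sec} derives both security constraints from \eqref{eq:mask}.

\section{Proof of Theorem~\ref{thm:cases}}
It only remains to evaluate \eqref{eq:lp}. A test with $\Cc=\emptyset$ exists exactly when $\Kc$ is a relay set. This holds if $a^*=K$. Conversely, if $\Kc$ is a relay set, then so is each of its subsets, whence $\Sbar=\Kc$ and $a^*=K$. This proves the infeasibility statement. Assume from now on that $a^*<K$.

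Each $k\in\Sbar\setminus\Pc$ has a test with $\Cc=\{k\}$, so every feasible $x$ equals $1$ on $\Sbar$. The constraints of noncritical tests then hold automatically. Let $b$ be the rest of $x$, and define the \emph{weight} of a test as $w=r+|\Tc\cap\Sbar|$. Then
\begin{equation}\label{eq:red}
\rzs=\min_{b\ge0}\ \max_{\text{tests}}\big(w+b(\Tc\setminus\Sbar)\big)
\quad\text{s.t. } b(\Cc)\ge1\text{ for all critical tests}.
\end{equation}
We dropped the bounds $b_k\le1$ because truncation at $1$ preserves feasibility and raises no cost. If $w^*$ is the largest weight, \eqref{eq:red} and \eqref{eq:l} give
\begin{equation}\label{eq:sand}
w^*\le\rzs\le w^*+l^*.
\end{equation}

Each block lies in $\Sbar$, so $w\le|(\Tc\cup\Bc)\cap\Sbar|$, with equality for relay tests. Hence $w\le|\Sbar|$ always, $w\le|\Sbar|-1$ for noncritical tests, and the largest weight of a relay test is $a^*$. A noncovering pair gives a server test of weight $|\Uc|+|\Tc\cap\Sbar|$. A covering pair gives a server test of weight one less, by omitting one block. Thus
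\begin{equation}\label{eq:w}
w^*=\begin{cases}
\mu,&\text{if a noncovering pair attains }d^*,\\
\max\{a^*,d^*-1\},&\text{otherwise}.
\end{cases}
\end{equation}

\textbf{Parts (a), (b), and (e).} These follow from \eqref{eq:sand} and \eqref{eq:w}. For the equalities, note that $l^*=0$ when no test is critical, as happens in Case 3).

\textbf{Part (c).} The lower bound is in \eqref{eq:sand}. Pick $k\notin\Qc$. Then $k\notin\Sbar$, and $k\in\Cc$ for every critical test. The indicator vector of $k$ is therefore feasible in \eqref{eq:red}. A critical test costs $w$, and a noncritical test costs at most $w+1$. Both costs are at most $\min\{\mu+1,|\Sbar|\}$.

\textbf{Part (d).} Here $\mu=w^*=|\Sbar|$. Critical tests exist, and all of them are relay tests of weight $\mu$. Keeping only these in the maximum in \eqref{eq:red} gives $\rzs\ge\mu+b^*$.

For the reverse inequality, take an optimal $b$ in \eqref{eq:b} and scale it down until $b(\Cc)=1$ for some critical test. It remains optimal. For that test, $\Cc$ and $\Tc\setminus\Sbar$ partition $\Kc\setminus\Sbar$, so $b(\Kc\setminus\Sbar)\le1+b^*$ (compare \cite[Lemma 5]{src}). Every noncritical test therefore costs at most $(\mu-1)+(1+b^*)$, and every critical test costs at most $\mu+b^*$. \hfill$\blacksquare$

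\section{Proof of Theorem~\ref{thm:counter}}

\subsection{Counterexample under Condition 1, Case 4)}
In Example~\ref{ex:1}, the maximal relay sets are $\{1,2,4\}$, $\{1,2,5,6\}$, $\{3,4\}$, and $\{3,5,6\}$. The maximal server sets are $\{1,2,3,4\}$ and $\{1,2,5,6\}$. Hence no pair is covering, and
\[
\Sbar=\{1,2,3\},\qquad a^*=d^*=2,\qquad e^*=3,\qquad \Qc=\{1,2,3,4\}.
\]
This is Case 4), for which \cite[Theorem 1]{src} gives rate $2$. However, the server test in Example~\ref{ex:1} forces $x_5+x_6\ge1$, so the relay test there costs $2+x_5+x_6\ge3$. With Theorem~\ref{thm:cases}(c), we get $\rzs=3$.

The step that fails is in the proof of \cite[Lemma 7]{src}. It uses $a^*=|\Sbar|$, whereas Case 4) only guarantees $\max\{a^*,e^*\}=|\Sbar|$.

\subsection{Counterexample under Condition 1, Case 2)}
\begin{example}\label{ex:2}
The clusters are again $\{1,2\},\{3,4\},\{5,6\}$. The protected sets are the subsets of $\{1,3,5\}$. The maximal colluding sets are $\{2,4,6\}$, $\{1,2,3\}$, $\{3,4,5\}$, and $\{1,5,6\}$.
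\end{example}

The relay test $(\{1,2,3\};\{5\})$ forces $x_4+x_6\ge1$. The relay tests $(\{3,4,5\};\{1\})$ and $(\{1,5,6\};\{3\})$ cost $3+x_4$ and $3+x_6$. Hence $\rzs\ge7/2$.

Now set $x_k=1$ for odd $k$ and $x_k=1/2$ for even $k$. Every block is a single odd user. If $\Tc$ contains at most one even user, then $\Cc$ contains at least two, and the cost is at most $3+1/2$. Otherwise $\Tc\subseteq\{2,4,6\}$. Every test has $r\le2$, so in this case $\Cc$ contains an odd user and the cost is at most $2+3/2$. Thus $x$ is feasible and $\rzs=7/2$.

Feasible points equal $1$ on $\Sbar$, so $\Sbar=\{1,3,5\}$, and the tests above give $a^*=3$. The pair $(\{1,3,5\},\{2,4,6\})$ is covering and gives $d^*=3$, since $d^*\le|\Sbar|$. This is Case 2), for which \cite[Theorem 1]{src} gives rate $3$. The construction for this case in~\cite{src} assumes $\max\{a^*,d^*-1\}<|\Sbar|$, which fails here. \hfill$\blacksquare$

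Neither refutation depends on the disjointness convention in Definition~\ref{def:par}. In Example~\ref{ex:1}, protected and colluding sets never meet. In Example~\ref{ex:2}, the optimal rate is not an integer.

\section{Proof of Security}\label{sec:sec}
Consider the scheme \eqref{eq:msg}. Fix any $\Sc\in\Scb$ and $\Tc\in\Tcb$, not necessarily disjoint, and put $\Omega=(W_{\Sc\cup\Tc},Z_{\Tc})$. The \emph{users} of $X_k$ and $Y_u$ are $\{k\}$ and $\Kc_u$, respectively. Call a message \emph{known} if all its users lie in $\Tc$, \emph{free} if one of its users lies outside $\Sc\cup\Tc$, and \emph{exposed} otherwise. Known messages are functions of $(W_{\Tc},Z_{\Tc})$.

Suppose that a family of exposed and free messages has disjoint user sets, and that its exposed members are the messages of a test with colluding set $\Tc$. Then the family is independent of $\Omega$. Indeed, the exposed members are jointly independent of $\Omega$ by \eqref{eq:mask}. Each free member has a uniform summand $W_k$, $k\notin\Sc\cup\Tc$, that occurs neither in $\Omega$ nor in any other member. So the free members are jointly uniform given $\Omega$ and the exposed ones.

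\textbf{Proof of relay security.} The exposed messages received by Relay $u$ are those of the relay test with $\Bc=(\Sc\cap\Kc_u)\setminus\Tc$. Its exposed and free messages are therefore jointly independent of $\Omega$. Its other messages are known, so \eqref{eq:rs} holds.

\textbf{Proof of server security.} Since $\Tc\ne\Kc$, some message $Y_{u_0}$ is not known. Choose it to be free if possible. Let $Y'$ consist of the exposed and free messages $Y_u$ with $u\ne u_0$. The exposed members of $Y'$ are those of a server test, whose set $\Cc$ contains $\Kc_{u_0}\setminus\Tc\ne\emptyset$. Hence $Y'$ is independent of $\Omega$.

If $Y_{u_0}$ is free, then $W(\Kc)$ contains an input that occurs in neither $Y'$ nor $\Omega$, so it is independent of $(Y',\Omega)$. Otherwise $\Sc\cup\Tc=\Kc$, and $W(\Kc)$ is a function of $\Omega$. In both cases $Y'$ is independent of $(\Omega,W(\Kc))$. Finally, $Y_{1:U}$ is a function of $(Y',W(\Kc),W_{\Tc},Z_{\Tc})$, because $\sum_uY_u=W(\Kc)$. This gives \eqref{eq:ss} and completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

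\section{Conclusion}
Treating the relays and the server through one notion of test reduces HSA with heterogeneous security constraints to a single LP, with one converse and one scheme. The valid formulas of~\cite{src} are evaluations of this LP. The same LP corrects two cases and settles the regime that was open.

\subsection{Future Work}
Our converse uses chain-rule increments of the keys, so it does not describe the region of individual key rates. It also uses the fact that each protected user is protected against every colluding set. The questions raised in~\cite{src} about individual key rates, and about protected sets that depend on the colluding set, are therefore not answered here.

\end{document}
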